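# Certifying Almost Any Pattern Language Takes Exponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certifiable generator must eventually recognize that its infinite output lies inside the unknown target language. Mansouri, Pour, Velegkas and Zilles introduced this notion. They showed that the weaker goal of *stable* generation can be met for the erasing pattern languages with two examples per language. We prove that certification is exponentially more expensive, for almost every target. Fix $q\ge2$ letters and $k\ge1$ variables. For all but an exponentially small fraction of the patterns of length $n$, a certificate needs $2^{\Theta(n/(q+k))}$ negative examples, however many positive examples it uses. For $q\ge16$ we determine the constant in the exponent exactly. The lower bound also applies to the membership queries of randomized generators that are allowed to err. The proof rests on a rigidity property of random words under morphisms.

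## 1 Introduction

How much evidence does a learner need before it can be sure that what it generates is valid? In the model of Kleinberg and Mullainathan [KM24], a generator reads an enumeration of an unknown language and must eventually produce only elements of that language. It never has to announce that this point has been reached. The same is true of a *stable* generator [KMV25], whose output must also stop changing.

Mansouri, Pour, Velegkas and Zilles [MPVZ26] call a generator *certifiable* if it does make this announcement. They characterize certifiability both from positive data and in the membership-query model of Charikar and Pabbaraju [CP25].

Their main natural example is the collection of erasing pattern languages [Ang80, Shi82]. They show that terminal-free patterns are certifiably generatable. For general patterns they obtain stability, which is reached once the two shortlex-least words of the target have appeared. They do not decide whether this can be improved to certifiability, and they propose resource-bounded query feedback as a direction for further work. We address both points.

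**Main Contributions.** We let a teacher supply any finite number of positive examples for free, and count the negative examples needed to certify an infinite output. The certificate must be sound for all erasing pattern languages. The target is a random pattern of length $n$ over $q$ letters and $k$ variables.

We show that the logarithm of this count lies between $(\frac14-o(1))\frac{n}{q+k}$ and $(1+o(1))\frac{n}{q+k}$ for every $q\ge2$. For $q\ge16$ it equals $(\gamma_q+o(1))\frac{n}{q+k}$ for an explicit constant $\gamma_q$ (Theorem 4). The lower bound extends to adaptive queries by randomized generators with any fixed error probability below one (Corollary 7). In particular, the stability theorem of [MPVZ26] cannot be strengthened to certifiability, even with subexponentially many queries and even for typical targets.

The closest lower bounds for generation are those of Arenas et al. [ABCK25], which cover non-erasing patterns, and of Butoi and Cotterell [BC26], which allow a query budget. Both count adversarially chosen examples for specially constructed finite collections. In a finite collection, one well-chosen positive example already certifies [MPVZ26], so the quantity studied here is zero. Earlier query bounds for pattern languages [Ang88, LZ03, NL05] concern exact identification.

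Our main tool says that a non-periodic morphism is determined by any word that begins with its image of a random word and is at most a constant factor longer (Theorem 9). This strengthens the *periodicity forcing* property, which goes back to Čulík and Karhumäki [ČK80]. Day, Reidenbach and Schneider constructed periodicity forcing words over every alphabet and with any prescribed factor [DRS14, DRS15]. Theorem 9 implies that almost all words are periodicity forcing.

## 2 Preliminaries

Logarithms are to base 2. Fix an alphabet $\Sigma$ of $q\ge2$ *terminals*. A *pattern* is a word of terminals and variables with at least one variable. A *substitution* is a morphism that fixes the terminals and maps variables into $\Sigma^*$. The language $L_E(\alpha)$ consists of the images of $\alpha$ under all substitutions, and $\mathcal E_\Sigma$ is the collection of all such languages.

In each round, a query-feedback generator reads one element of an enumeration of the target, asks one membership query, and outputs an infinite set. It may also *certify* its output. It generates a collection *certifiably* if, for every target and enumeration, it eventually certifies, and every output it certifies is contained in the target.

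**Definition 1.** Let $K=L_E(\alpha)$. A *witness* for $K$ is a pair of finite sets $P\subseteq K$ and $N\subseteq\Sigma^*\setminus K$ such that
$$\bigcap\{L\in\mathcal E_\Sigma: P\subseteq L,\ L\cap N=\varnothing\}$$
is infinite. Let $\nu(\alpha)$ be the least $|N|$ over all witnesses for $K$.

Witnesses are defined in the same way for other collections. A collection is certifiably generatable with query feedback if and only if each of its languages has a witness. It is certifiably generatable without feedback if and only if each has a witness with $N=\varnothing$ [MPVZ26, Sections 3.1 and 4].

Fix $k\ge1$, and put $\Gamma=\Sigma\cup\{x_1,\dots,x_k\}$ and $r=q+k$. A statement holds for *almost every* word of length $n$ over a fixed alphabet if it fails for at most a $2^{-\Omega(n)}$ fraction of them. The hidden constant may depend on all parameters other than $n$.

A *run* of a pattern is a maximal sequence of occurrences of one terminal that are separated only by variables. Its *length* is the number of these occurrences. Two words are *comparable* if one is a prefix of the other.

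**Fact 2.**

1. A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.
2. Two nonempty words commute if and only if they have the same primitive root.
3. If $U\ne U'$, there is an infinite word $\omega$ such that $UG$ and $U'G$ are comparable only if $G$ is a prefix of $\omega$.

Parts 1 and 2 are classical [Lot83]. Part 3 is vacuous unless $U$ and $U'$ are comparable, say $U'=Ut$. In that case $G$ must be a prefix of $tG$, and hence of $ttt\cdots$.

**Fact 3.** Fix $B$ and $\eta>0$. Let $\psi_1,\dots,\psi_n$ be uniformly bounded, where $\psi_i$ depends only on terms $i-B,\dots,i+B$ of a sequence of independent random variables. Then $\sum_i\psi_i$ is within $\eta n$ of its mean with probability $1-2^{-\Omega(n)}$.

This follows by applying Hoeffding's inequality to each residue class modulo $2B+1$.

## 3 The Cost of Certifying a Pattern Language

Let $p_j=(1-1/q)q^{1-j}$ for $j\ge1$. This is the distribution of the length of a run in an infinite random word over $\Gamma$. Define
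$$H_q=\sum_{j\ge1}p_j\log(j+1),\qquad \gamma_q=\Big(1-\frac1q\Big)H_q,\qquad
\theta_q=\begin{cases}\max\{\frac14,\,1-\frac2q\},&q<16,\\ \gamma_q,&q\ge16.\end{cases}$$
Since $1\le\log(j+1)\le j$, we have $1-1/q\le\gamma_q\le1$.

**Theorem 4.** For every $\eta>0$, almost every $\alpha\in\Gamma^n$ satisfies
$$(\theta_q-\eta)\,\frac{n}{q+k}\ \le\ \log\nu(\alpha)\ \le\ (\gamma_q+\eta)\,\frac{n}{q+k}.$$

### 3.1 Witnesses from Deletions

Let $D_c(\alpha)$ be the product of $j+1$ over the runs of the terminal $c$ in $\alpha$, where $j$ is the length of the run.

**Proposition 5.** For every pattern $\alpha$, the language $L_E(\alpha)$ has a witness with $|P|=2$ and $|N|\le\sum_{c\in\Sigma}D_c(\alpha)$, all of whose words have length at most $|\alpha|$.

*Proof.* Let $s$ be obtained from $\alpha$ by erasing the variables, and $w$ by replacing every variable with a fixed letter $a$. Put $P=\{s,w\}$. Let $N$ consist of the words obtained from $s$ by deleting a nonempty set of occurrences of a single letter. These words are too short to belong to $L_E(\alpha)$. Each is determined by the letter and the number of deletions in each run, which gives the bound on $|N|$.

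Suppose $L_E(\beta)$ contains $P$ and avoids $N$, and let $f(\beta)=s$. If the image of a variable of $\beta$ contained a letter $c$, deleting $c$ from all variable images would produce a word of $N$. So erasing the variables of $\beta$ gives $s$. By counting letters, a substitution that maps $\beta$ to $w$ maps its variables into $a^*$.

We finish with the pumping step of [MPVZ26]. Write $s=a^{s_0}c_1a^{s_1}\cdots c_ta^{s_t}$ with all $c_j\neq a$. Then $w$ has the same form with exponents $s_j+d_j$, where the $d_j\ge0$ are not all zero. Raising every variable image to the $i$-th power gives the word with exponents $s_j+id_j$. These infinitely many words lie in $L_E(\beta)$ and do not depend on $\beta$. ∎

*Proof of the upper bound in Theorem 4.* The $i$-th letter of a run of $c$ contributes $\log(1+1/i)$ to $\log D_c(\alpha)$. Computing $i$ from only the preceding $B$ symbols can only increase this contribution. As $B\to\infty$, the mean of the resulting local function tends to
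$$\frac1r\sum_{i\ge1}p_i\log\Big(1+\frac1i\Big)=\frac1r\sum_{i\ge1}(p_i-p_{i+1})\log(i+1)=\frac{\gamma_q}{r}.$$
Fix a large $B$, and apply Fact 3 and Proposition 5. ∎

### 3.2 Lower Bounds from Random Rivals

The lower bound comes from a distribution over rival languages. Each rival contains the positive examples and shares only finitely many words with the target, and no negative example excludes many rivals. Sections 4 and 5 prove the following.

**Theorem 6.** Let $\eta>0$ and $p=2^{-(\theta_q-\eta)n/r}$. For almost every $\alpha\in\Gamma^n$, and every finite subset $P$ of $K=L_E(\alpha)$, there is a random pattern $\beta$ with finite support such that:

1. always, $P\subseteq L_E(\beta)$ and $L_E(\beta)\cap K$ is finite;
2. $\Pr[z\in L_E(\beta)]\le p$ for every $z\notin K$.

*Proof of the lower bound in Theorem 4.* Let $P\subseteq K$ be finite, and let $N$ be disjoint from $K$ with $|N|<1/p$. By a union bound, $L_E(\beta)$ avoids $N$ for some $\beta$ in the support. Both $K$ and $L_E(\beta)$ are then consistent with $(P,N)$, and their intersection is finite. ∎

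Call a randomized query-feedback generator *$\delta$-sound* if, for every target in $\mathcal E_\Sigma$ and every enumeration, the probability that it ever certifies an invalid output is at most $\delta$.

**Corollary 7.** For almost every $\alpha\in\Gamma^n$ the following holds. If a $\delta$-sound generator certifies almost surely on an enumeration of $K=L_E(\alpha)$, then the number $Q$ of negative answers it receives up to its first certificate satisfies
$$\mathbb E[Q]\ge(1-\delta)\,2^{(\theta_q-\eta)n/r}-1.$$

*Proof.* Let $\epsilon>0$. Choose a round $t$ and a finite $P\subseteq K$ containing the first $t$ examples so that, with probability at least $1-\epsilon$, the generator certifies by round $t$ and all queries answered positively by then lie in $P$. Draw $\beta$ from Theorem 6, independently of the generator's coins.

Let $F$ be the union of the finite sets $L_E(\beta)\cap K$ over the support. Let $z$ be the shortlex-least word outside $F$ in the first certified output. The probability that $L_E(\beta)$ contains $z$ or one of the $Q$ negatively answered queries is at most $p(\mathbb E[Q]+1)$.

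Now run the generator with the same coins on an enumeration of $L_E(\beta)$ that starts with the same $t$ examples. Outside the two exceptional events, the runs agree up to the certificate, and this certificate is false for $L_E(\beta)$. Hence $\delta\ge1-\epsilon-p(\mathbb E[Q]+1)$. Let $\epsilon\to0$. ∎

Conversely, a generator can query words in shortlex order and certify as soon as its data form a witness. By Proposition 5 this takes fewer than $q^{n+1}$ rounds. So the query complexity of certification is $2^{\Theta(n)}$, both in the worst case and for almost every target.

## 4 Rigidity of Random Words

Let $\Delta$ be an alphabet of size $D\ge2$. Morphisms on $\Delta^*$ may be erasing and may take values in any free monoid. A morphism is *periodic* if all its images are powers of one word. By Fact 2, this holds exactly when the images of the letters commute pairwise. Put $\|g\|=\max_{d\in\Delta}|g(d)|$, and write $w(s,t]=w_{s+1}\cdots w_t$.

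**Definition 8.** For an integer $R\ge1$, a word $w\in\Delta^*$ is *$R$-rigid* if $g=h$ whenever $g$ is non-periodic, $\|h\|\le R\|g\|$, and $g(w)$ is a prefix of $h(w)$.

**Theorem 9.** For every $R$, almost every $w\in\Delta^m$ is $R$-rigid.

The morphisms are chosen after $w$ and may have arbitrarily long images, so a direct union bound is not available. We will show that any counterexample forces linearly many short relations between factors of $w$. Only boundedly many systems of such relations exist, and each is unlikely to hold.

Call a pair $(g,h)$ *skew* if both morphisms are non-periodic and $|g(d)|\ne|h(d)|$ for some letter $d$. The next lemma adapts the critical-overflow argument for binary equality sets [EKR83, Hol03].

**Lemma 10.** Let $\kappa=2D+3$, and let $X,Y$ be any words.

1. If $g$ is non-periodic, there is $u\in\Delta^\kappa$ such that $Xg(u)$ is not a prefix of $Y$.
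2. If $(g,h)$ is skew, there is $u\in\Delta^\kappa$ such that $Xg(u)$ and $Yh(u)$ are not comparable.

*Proof.* It suffices to find $u$ of length at most $\kappa$, since $u$ can then be extended arbitrarily. Choose letters $d,e$ with $g(de)\ne g(ed)$. These images have equal length, so $de$ or $ed$ proves part 1.

For part 2, let $v$ contain each letter exactly twice, and put $U=\Delta^2v$. Let $\lambda_g$ be the length of the longest common prefix of the words $g(u)$, $u\in U$. Then $\lambda_g<|g(de)|\le2\|g\|\le|g(u)|$ for all $u\in U$. So all these words have a letter in position $\lambda_g+1$, and these letters are not all equal. Define $\lambda_h$ in the same way.

Suppose $Xg(u)$ and $Yh(u)$ are comparable for all $u\in U$. If $|X|+\lambda_g<|Y|+\lambda_h$, then position $|X|+\lambda_g+1$ carries a letter that is independent of $u$ in $Yh(u)$ but varies with $u$ in $Xg(u)$. This is impossible, so by symmetry $|X|+\lambda_g=|Y|+\lambda_h$.

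Choose a letter $d'$ with $|g(d')|\ne|h(d')|$. The last equality cannot hold for both $(X,Y)$ and $(Xg(d'),Yh(d'))$. Hence some $u\in U\cup d'U$ is as required. ∎

*Proof of Theorem 9.* Call the words $d^{R+1}ed^{R+1}$, for distinct $d,e\in\Delta$, *anchors*. By Fact 3 there is $\delta_0>0$ such that almost every $w$ contains every anchor at least $\delta_0m$ times. Suppose that such a word $w$ is not $R$-rigid, as shown by $g\ne h$. Put $L=\|g\|$.

*Step 1: an anchor whose image has no short period.* Choose $d$ with $|g(d)|=L$. Since $g$ is non-periodic, some $g(e)$ does not commute with $g(d)$. Let $Z=g(d^{R+1}ed^{R+1})$, so that $RL<|Z|\le5RL$.

Suppose $Z$ has a period $p\le RL$. By Fact 2, its prefix $g(d)^{R+1}$ has period $\gcd(p,L)$. This prefix is longer than $p$, so all of $Z$ has period $\gcd(p,L)$, and therefore period $L$. The factor $g(ded)$ then has period $L$, which gives $g(de)=g(ed)$, a contradiction. Thus any two occurrences of $Z$ in a word start more than $RL$ positions apart.

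The word $h(w)$ contains $Z$, and $\|h\|\le RL$, so $h$ is non-periodic. If $|g(d')|=|h(d')|$ for all letters $d'$, then $g=h$, because every letter occurs in $w$. Hence $(g,h)$ is skew.

*Step 2: many alignments with the same offset.* Consider an occurrence of the chosen anchor that starts at position $t+1$ of $w$. It gives an occurrence of $Z$ in $h(w)$, directly after the prefix $g(w(0,t])$. Let $w(s,s']$ be the shortest factor whose $h$-image covers this occurrence.

Number the occurrences from left to right. As $\|h\|\le RL$, Step 1 shows that $s_i$ is strictly increasing. Occurrence $i$ ends before occurrence $i+5$ starts, so $s'_i\le s_{i+5}+1\le s_{i+6}$. The covering factors therefore have total length at most $6m$, and at least $\delta_0m/2$ of them have length at most $12/\delta_0$. By pigeonhole, at least $\delta m$ of them spell the same word $v$, where $\delta>0$ depends only on $D$ and $R$.

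Only one occurrence of $Z$ in $h(v)$ starts inside the image of the first letter of $v$. Let $o$ be the prefix of $h(v)$ that precedes it. Each of these $\delta m$ pairs $(t,s)$ satisfies $g(w(0,t])=h(w(0,s])\,o$.

Let $M$ be a large constant, chosen below. Keep every $M$-th of these pairs, and rename them $(t_0,s_0),\dots,(t_J,s_J)$, where $J=\lfloor\delta m/M\rfloor-1$. Both sequences increase by at least $M$ at each step, and for every $1\le j\le J$,
$$o\,g\big(w(t_{j-1},t_j]\big)=h\big(w(s_{j-1},s_j]\big)\,o.\tag{$E_j$}$$
The increments of the two sequences sum to at most $2m$. So for large $m$ there is a set $I$ of at least $J/2$ indices at which both increments are at most $M'=5M/\delta$.

*Step 3: boundedly many types.* The *type* of a triple $(g,h,o)$ with $(g,h)$ skew is the set
$$\{(u,u'):\ |u|,|u'|\le M',\ o\,g(u)=h(u')\,o\}.$$
The number of types is bounded in terms of $D$ and $M'$. Fix one representative triple for each type. For $j\in I$, equation $(E_j)$ remains true when our triple is replaced by its representative.

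*Step 4: the union bound.* Now fix a representative, two sequences in $\{0,\dots,m\}$ with increments at least $M$, and a set $I$ with $|I|\ge J/2$. Let $w$ be uniformly random, and reveal it from left to right. Whether $(E_j)$ holds is decided by the first $m_j=\max(t_j,s_j)$ letters.

The interval $(m_{j-1},m_j]$ has length at least $M$. It contains at least $M/\kappa-2$ disjoint blocks of $\kappa$ consecutive positions, each of one of the following kinds.

- The block ends at or before $\min(t_j,s_j)$. Both sides of $(E_j)$ read it, so Lemma 10(2) gives a value of the block that makes $(E_j)$ false.
- The block lies after $\min(t_j,s_j)$. One side of $(E_j)$ is already known, so Lemma 10(1), applied to $g$ or $h$, gives such a value.

In both cases the value depends only on earlier letters. Hence $(E_j)$ holds for all $j\in I$ with probability at most $(1-D^{-\kappa})^{(M/\kappa-2)J/2}$.

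For large $m$, each sequence can be chosen in at most $\binom{m+1}{J+1}\le(6M/\delta)^{J+1}$ ways, and $I$ in at most $2^J$ ways. Up to a factor independent of $m$, the total probability is at most
$$\Big[\,2\,(6M/\delta)^2\,(1-D^{-\kappa})^{(M/\kappa-2)/2}\Big]^J.$$
Choose $M$ so that the bracket is at most $1/2$. Since $J=\Omega(m)$, the theorem follows. ∎

**Corollary 11.** Almost every $w\in\Delta^m$ is periodicity forcing: if $g(w)=h(w)$ and $g$ is non-periodic, then $g=h$.

*Proof.* In almost every $w$, each letter occurs at least $m/(2D)$ times. Then $g(w)=h(w)$ implies $\|h\|\le2D\|g\|$. Apply Theorem 9 with $R=2D$. ∎

## 5 Constructing the Rivals

### 5.1 Relaxed Patterns

Introduce a variable $y_c$ for each $c\in\Sigma$. For $b\in\{0,1\}^n$, call position $i$ *marked* if $b_i=1$. Let $\alpha[b]$ be obtained from $\alpha$ by replacing each marked occurrence of a terminal $c$ with $y_c$. Marks on variables have no effect.

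A substitution $f$ for the variables $x_i$ and $y_c$ is *trivial* if $f(y_c)=c$ for all $c$. The trivial substitutions generate exactly $K=L_E(\alpha)$ from $\alpha[b]$. Call $b$ *tight* if no other substitution maps $\alpha[b]$ into $K$.

The next lemma turns the letters of a finite sample into fresh variables, a device used by Reidenbach [Rei06].

**Lemma 12.** Let $b$ be tight, and let $P\subseteq K$ be finite and nonempty. There is a pattern $\beta$ with $P\subseteq L_E(\beta)\subseteq L_E(\alpha[b])$ and $|L_E(\beta)\cap K|\le|P|^q$. It is terminal-free if $\alpha[b]$ is.

*Proof.* Order $P$, and for each $w\in P$ choose a substitution $\sigma_w$ with $\sigma_w(\alpha)=w$. Take fresh variables $v_{w,c}$, and let $\iota_w$ rename each letter $c$ to $v_{w,c}$. Put $\beta=\Psi(\alpha[b])$, where $\Psi$ fixes the terminals and
$$\Psi(x_i)=\prod_{w\in P}\iota_w(\sigma_w(x_i)),\qquad \Psi(y_c)=\prod_{w\in P}v_{w,c}.$$
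Tightness forces every $y_c$ to occur in $\alpha[b]$, so $\beta$ contains a variable. Composing substitutions with $\Psi$ shows that $L_E(\beta)\subseteq L_E(\alpha[b])$. For fixed $w\in P$, mapping each $v_{w,c}$ to $c$ and erasing all other variables turns $\beta$ into $w$.

Finally, if $e(\beta)\in K$, tightness gives $\prod_{w}e(v_{w,c})=c$ for every $c$. Only $|P|^q$ substitutions $e$ satisfy this. ∎

This already shows that the positive result of [MPVZ26] for terminal-free patterns does not survive the addition of one typical language.

**Corollary 13.** For almost every $\alpha\in\Gamma^n$, the terminal-free erasing pattern languages together with $L_E(\alpha)$ are not certifiably generatable without feedback.

*Proof.* Every substitution is a non-periodic morphism on $\Gamma^*$. So Corollary 11, with $\Delta=\Gamma$, shows that $b=1^n$ is tight. By Lemma 12, $L_E(\alpha)$ has no witness with $N=\varnothing$ in this collection. ∎

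For Theorem 6 we need many tight vectors $b$. Fix a small $\epsilon>0$, and let $m=\lceil\epsilon n\rceil$. Call the first $m$ positions the *head* and the others the *tail*. The marked head is the word $(\alpha_1,b_1)\cdots(\alpha_m,b_m)$ over $\Delta=\Gamma\times\{0,1\}$. It is *good* if it is $\lceil4r/\epsilon\rceil$-rigid and contains each letter of $\Delta$ at least $m/(4r)$ times. By Theorem 9 and Fact 3, almost every marked head is good.

**Lemma 14.** Suppose $b$ and $b'$ agree on the head, and the marked head is good. If $f(\alpha[b])=f'(\alpha[b'])$, then $f=f'$. In particular, $b$ is tight.

*Proof.* Let $z$ be the common image and $w$ the marked head. Define a morphism $g_f$ on $\Delta^*$ by
$$g_f(c,0)=c,\qquad g_f(c,1)=f(y_c),\qquad g_f(x_i,0)=g_f(x_i,1)=f(x_i).$$
It is non-periodic, the word $g_f(w)$ is a prefix of $z$, and $\frac m{4r}\|g_f\|\le|z|\le n\|g_f\|$. The same holds for $f'$. So $g_f(w)$ and $g_{f'}(w)$ are comparable, and the two norms differ by a factor of at most $4r/\epsilon$. Rigidity gives $g_f=g_{f'}$, and hence $f=f'$. For tightness, take $b'=b$ and $f'$ trivial. ∎

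### 5.2 Marking the Tail

Once a good head is fixed, a negative example determines the substitution that produces it. We now mark the tail at random so that, under every nontrivial substitution, the image of $\alpha[b]$ is hard to guess.

We group terminal positions of the tail into *units*, which are marked independently of one another. Positions outside units are unmarked.

- **Scheme I, for $q<16$.** Each terminal position independently forms a unit by itself with probability $\pi$, where $\pi=1/2$ if $q=2$ and $\pi=1$ otherwise. Each unit is marked with probability $1/2$.
- **Scheme II, for $q\ge16$.** The units are the runs of the tail. Each run draws a bias uniformly from $[0,1]$, and marks each of its positions independently with that probability. In a run of length $j$, the number of marks is then uniform on $\{0,\dots,j\}$, and markings with equally many marks are equally likely.

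Given a nonempty $C\subseteq\Sigma$, a unit is *active* if its letter is in $C$. The *stretch* of an active unit is the part of the tail, with its units and marks, that starts at the unit's first position and ends just before the next active unit or at the end of $\alpha$. In an infinite random tail, all stretches have the same distribution $\mu_C$. Active units start at a rate of $\lambda_C$ per position, where $\lambda_C=\pi|C|/r$ in Scheme I and $\lambda_C=(1-1/q)|C|/r$ in Scheme II.

Fix a substitution $f$. The *image* of a marked factor is the $f$-image of the corresponding factor of $\alpha[b]$. Two markings of an active unit are *confusable* if they give comparable images of its stretch, when the rest of the stretch is unchanged. Define
$$\operatorname{cost}_f(\text{stretch})=-\log\Pr[\text{a fresh marking of the unit is confusable with the actual one}].$$
Each marking of a unit with $j$ positions has probability at least $4^{-j}$, so the cost lies in $[0,2j]$.

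**Lemma 15.** For every nontrivial $f$ there is a set $C$ with $\lambda_C\,\mathbb E_{\mu_C}[\operatorname{cost}_f]\ge\theta_q/r$.

*Proof.* We treat Scheme I here and Scheme II in Appendix A. Choose $a$ with $f(y_a)\ne a$, and put $C=\{a\}$. Let $\omega$ be given by Fact 2(3) for the words $a$ and $f(y_a)$. The cost of a stretch is 1 whenever the image of the part after its first position is not a prefix of $\omega$.

Reveal this part symbol by symbol, for as long as its image agrees with $\omega$. A variable never ends the stretch. A new terminal ends it with probability $\pi/q$. With probability at least $\rho/q$, where
$$\rho=(q-2)(1-\pi/2)+(1-\pi),$$
the new terminal is unmarked, is not an active unit, and differs from the next letter of $\omega$. Indeed, each letter other than $a$ is unmarked with probability $1-\pi/2$, the letter $a$ is not a unit with probability $1-\pi$, and only one letter agrees with $\omega$.

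Hence a disagreement occurs before the stretch ends with probability at least $\rho/(\rho+\pi)$. This gives $r\lambda_C\,\mathbb E[\operatorname{cost}_f]\ge\pi\rho/(\rho+\pi)$, which equals $1/4$ for $q=2$ and $1-2/q$ for $q\ge3$. ∎

*Proof of Theorem 6.* We may assume that $P$ is nonempty. Choose $\alpha$ and the marks of the head uniformly, and mark the tail by the scheme for $q$.

*Typical tails.* Choose a finite set $V$ of stretches such that, for every $C$, the stretches outside $V$ contribute at most $\epsilon$ to $\mathbb E_{\mu_C}[2j]$. They then contribute at most $\epsilon$ to $\mathbb E_{\mu_C}[\operatorname{cost}_f]$, for every $f$. Call the marked tail *typical* if, for every $C$ and every $v\in V$, at least $(1-\epsilon)\lambda_C\mu_C(v)(n-m)$ of its stretches equal $v$.

The tail is typical with probability $1-2^{-\Omega(n)}$. To see this, attach independent random choices to all positions, and let each run use the bias attached to its first position. Whether the stretch $v$ starts at position $i$ depends only on positions $i,\dots,i+|v|$ and on the preceding terminal. Count only the occurrences for which that terminal is within distance $B$. This multiplies the mean by $1-(k/r)^B$, up to boundary terms, so Fact 3 applies with a large constant $B$.

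Put $T=(\theta_q-\eta/2)n/r$, and take $\epsilon$ small and $n$ large. For a typical tail and *every* nontrivial $f$, with $C$ from Lemma 15, the stretches have total cost at least
$$(1-\epsilon)(n-m)\Big(\frac{\theta_q}{r}-\epsilon\Big)\ \ge\ T.\tag{1}$$

*The distribution.* By Markov's inequality, for almost every $\alpha$ we can fix the marks of the head and the units of the tail so that the head is good and the marked tail is typical with probability at least $1/2$. Fix these choices. Draw the marks of the tail conditioned on typicality. The resulting $b$ is tight by Lemma 14. Let $\beta$ be the pattern that Lemma 12 gives for $b$ and $P$. Then part 1 of the theorem holds.

*No word excludes many rivals.* Fix $z\notin K$. We may assume that $z\in L_E(\alpha[b])$ for some $b$ with the fixed head. By Lemma 14, all such $b$ produce $z$ by one and the same substitution $f$, and $f$ is nontrivial. Since $L_E(\beta)\subseteq L_E(\alpha[b])$, it suffices to prove, for unconditioned marks of the tail, that
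$$\Pr\big[f(\alpha[b])=z\text{ and the tail is typical}\big]\le2^{-T}.\tag{2}$$
Conditioning on typicality at most doubles this bound, and $2^{1-T}\le p$ for large $n$.

Take $C$ from Lemma 15, and condition on the markings of the inactive units. Reveal the markings of the active units from left to right. Let $S_i$ be the event that the image of $\alpha[b]$ up to the end of the $i$-th stretch is a prefix of $z$. Let $\phi_i$ be its probability given the earlier markings. The product $\prod_i\mathbf 1_{S_i}/\phi_i$, read as zero if some $S_i$ fails, has expectation at most 1.

If $S_i$ occurs, every marking of the $i$-th active unit that would make it occur is confusable with the actual one. So $\log(1/\phi_i)$ is at least the cost of the $i$-th stretch. By (1), the product is at least $2^T$ on the event in (2). Markov's inequality proves (2). ∎

## 6 Conclusion

Two examples make generation stable for every erasing pattern language, yet for almost every target a certificate requires exponentially many negative answers. Neither additional positive data nor randomization removes this cost. Over at least 16 letters, the deletion witness of Proposition 5 is optimal for almost every pattern, up to a factor $2^{o(n)}$.

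For $2\le q\le15$ we have determined the exponent only up to a factor of at most four. We conjecture that its constant is $\gamma_q$ there too. Our estimates also keep $k$ fixed, and it would be interesting to let the number of variables grow with $n$.

**AI Disclosure.** This paper, including its proofs, was produced by an AI system.

## A Proof Omitted from Section 5

**Lemma 15 (Scheme II).** Let $q\ge16$. For every nontrivial $f$ there is a set $C$ with $\lambda_C\,\mathbb E_{\mu_C}[\operatorname{cost}_f]\ge\gamma_q/r$.

*Proof.* An infinite random tail consists of independent uniform terminals, separated by independent and identically distributed blocks of variables. The blocks may be empty. Say that $f$ *moves* the letter $c$ if $f(y_c)\ne c$.

**Case 1: $f$ moves at least two letters.** Let $C$ consist of two such letters. Consider an active run with letter $a$, and let $\omega$ be given by Fact 2(3) for $a$ and $f(y_a)$. Look at the factor strictly between the first position of the run and the next terminal from $C$. If its image is not a prefix of $\omega$, then markings that differ in the first position are not confusable. The first mark is a fair bit, so the cost is then at least 1.

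Reveal this factor for as long as its image agrees with $\omega$. A new terminal lies in $C$ with probability $2/q$. With probability at least $(q-4)/q$, it lies outside $C$ and differs from both the previous terminal and the next letter of $\omega$. It then starts a new run, and is unmarked with probability $1/2$. So a disagreement comes first with probability at least
$$\frac{(q-4)/2}{(q-4)/2+2}=1-\frac4q.$$
Hence $r\lambda_C\,\mathbb E[\operatorname{cost}_f]\ge2(1-1/q)(1-4/q)\ge1\ge\gamma_q$.

In the remaining cases $f$ moves only one letter $a$. Put $A=f(y_a)$ and $C=\{a\}$. We must show that $\mathbb E[\operatorname{cost}_f]\ge H_q$. The run has length $j$ with probability $p_j$. Write the image of its stretch as $UG$, where $U$ is the image of the factor from the first to the last position of the run. The remaining factor, the *gap*, is independent of that factor and its marks. It contains at least one terminal, and none of its terminals is $a$. Marks in the gap do not affect $G$.

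**Case 2: $A\in a^*$.** Markings with different numbers of marks give words $U,U'$ of different lengths that contain equally many letters other than $a$, say $\ell$. The word $G$ contains a letter other than $a$. So the $(\ell+1)$-st such letter exists in both $UG$ and $U'G$, and it occupies different positions. These markings are therefore not confusable. The cost is at least $\log(j+1)$, which has mean $H_q$.

**Case 3: $A\notin a^*$.** Markings with different numbers of marks give different words $U$, because the numbers of letters other than $a$ differ. Such markings may now be confusable. We show that this loss is outweighed by a gain on runs of length two.

*The gain.* Let $j=2$, and let $W$ be the image of the block of variables inside the run. The two markings with one mark give $AWa$ and $aWA$. We claim that these words differ with probability at least $1/2$.

If they are equal, then $A=at$ with $t\notin a^*$, and $t$ commutes with $Wa$. The primitive root $\tau$ of $t$ then ends in $a$ and is not in $a^*$. So $|\tau|\ge2$ and $|W|\equiv-1\pmod{|\tau|}$. Note that $\tau$ depends only on $A$.

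Generate the block one variable at a time. At the first moment when its image has length $-1$ modulo $|\tau|$, the rest of the block is an independent copy of the whole block. Hence $\Pr[|W|\equiv-1]\le\Pr[|W|\equiv0]$. These two events are disjoint, which proves the claim.

Let $\chi$ be the indicator that $j=2$, exactly one position is marked, and $AWa\ne aWA$. Then $\mathbb E[\chi]\ge p_2/6$. A fresh marking reproduces the word $U$ with probability at most $2^{-\chi}/(j+1)$.

*The loss.* The gap has $i\ge1$ terminals with probability $\frac1q(1-\frac1q)^{i-1}$. Given $i$ and the blocks of variables, these terminals are independent and uniform in $\Sigma\setminus\{a\}$, and their positions in $G$ are fixed. So for every infinite word $\omega$,
$$\Pr[G\text{ is a prefix of }\omega]\le\sum_{i\ge1}\frac1q\Big(1-\frac1q\Big)^{i-1}(q-1)^{-i}=\frac1{(q-1)^2}.$$
Condition on the run, its blocks and its marks. By Fact 2(3) and a union bound, the probability that some marking with $U'\ne U$ is confusable with the actual one is at most $(2^j-1)/(q-1)^2$. If there is no such marking, the cost is at least $\log(j+1)+\chi$.

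*Comparison.* Costs are nonnegative, so
$$\mathbb E[\operatorname{cost}_f]\ \ge\ H_q+\frac{p_2}{6}\Big(1-\frac3{(q-1)^2}\Big)-\frac1{(q-1)^2}\sum_{j\ge1}p_j(2^j-1)\log(j+1).$$
For $q\ge16$, the middle term is at least $\frac{222}{256}\cdot\frac1{6(q-1)}>\frac1{7(q-1)}$. The sum is at most
$$\sum_{j\ge1}j(2^j-1)16^{1-j}=\frac{128}{49}-\frac{256}{225}<\frac32.$$
Since $\frac1{7(q-1)}\ge\frac3{2(q-1)^2}$ for $q\ge16$, we obtain $\mathbb E[\operatorname{cost}_f]\ge H_q$. ∎
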